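\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\N{\mathbb{N}}
\def\L{\mathbb{L}}
\def\O{\mathcal{O}}
\def\d{\,\mathrm{d}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{Existence of optimal measurable pointwise feedback controls for variational SPDEs with pointwise nondegenerate noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic partial differential equations in a Gelfand triple whose control at each point may depend only on the current value of the solution at that point. We prove that an optimal feedback exists among all Borel functions, with no prescribed Lipschitz constant, modulus of continuity or bound. The closed-loop equation is understood in the martingale sense. We assume a compactly embedded UMD energy space, a coercive drift of class $(S_+)$, and lower semicontinuous costs that are convex and coercive in the control. The noise coefficient is H\"older continuous, has some spatial regularity, and is nondegenerate at each observed point; for a scalar equation one Brownian motion is enough. The main tool is a Krylov-type estimate that uses only the energy norms of the solution. It also yields martingale solutions of quasilinear equations whose flux is monotone in the gradient and merely measurable in the unknown.
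\end{abstract}

\section{Introduction}

Let $\V\subset\H\subset\V^*$ be a Gelfand triple, with inner product $(\cdot,\cdot)$ in $\H$ and duality pairing $\langle\cdot,\cdot\rangle$. Let $W=(W^i)_{i\ge1}$ be a cylindrical Wiener process on $\ell^2$, and let $L_2$ be the space of Hilbert--Schmidt operators from $\ell^2$ to $\H$.

The controllers are indexed by a standard Borel space $\Lambda$ with a finite measure $\mu$. We write $\L^k=L^2(\Lambda,\mu;\R^k)$ and fix bounded linear operators
$$\Pi:\H\to\L^k,\qquad K:\L^m\to\H,$$
which describe what the controllers observe and how they act. For $T>0$ and $x_0\in\H$, consider
\begin{align}
\mathrm{d}X(t)&=[A(t,X(t))+Kv(t)]\d t+B(t,X(t))\d W(t),\qquad X(0)=x_0,\label{state}\\
v(t,\lambda)&=\Phi(t,\lambda,Y(t,\lambda)),\qquad Y(t)=\Pi X(t),\label{feedback}
\end{align}
where $\Phi:[0,T]\times\Lambda\times\R^k\to\R^m$ is Borel. Problem $(\mathcal P)$ is to minimize
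\begin{equation}\label{cost}
J(\Phi,X)=\E\bigg[\int_0^T\big[f(t,X(t))+g(v(t))\big]\d t+f_T(X(T))\bigg]
\end{equation}
over all such $\Phi$ and all martingale solutions $X$ of \eqref{state}--\eqref{feedback}. The model case is
\begin{equation}\label{model}
\mathrm{d}u=\big[\dv a(t,x,u,\nabla u)-a_0(t,x,u,\nabla u)+\Phi(t,x,u(t,x))\big]\d t+\sum_i\sigma_i(x,u)\d W^i
\end{equation}
on a bounded domain $\O$. Here $\Lambda=\O$, and $\Pi$ and $K$ are the identity on $L^2(\O)$.

Optimal feedbacks in the variational framework were studied by Lisei (2002) for the Navier--Stokes equations and by Coayla-Teran et al.\ (2020) for locally monotone coefficients. The article closest to ours is Zong (2025). It considers the fully local monotone coefficients of R\"ockner, Shang and Zhang (2024), and its example is \eqref{model} with a pointwise feedback. In these works all feedbacks share a prescribed Lipschitz constant, and this is what makes minimizing sequences compact. The restriction changes the problem: already for a Brownian motion with bounded control, the optimal feedback can be a discontinuous relay, see Bene\v s (1976).

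Without the restriction, pointwise feedbacks need not form a closed class. A feedback that varies on finer and finer scales can read, from tiny changes in its own observation, information about the rest of the system. The limiting control is then no longer of the form \eqref{feedback}, and an optimal feedback may fail to exist (Remark \ref{rem:counter}). Fleming (1968) excluded this for nondegenerate diffusions in finite dimensions by means of parabolic regularity. Pradhan and Y\"uksel (2023) treat finitely many controllers with noisy measurements by a change of measure. Barbu, R\"ockner and Zhang (2020) obtain measurable feedbacks of the full state in Hilbert spaces through a Kolmogorov equation. In \eqref{model} there is a continuum of controllers and possibly a single Brownian motion, so the feedback cannot be removed by a change of measure.

Our main result, Theorem \ref{thm:main}, is that \emph{$(\mathcal P)$ has a solution when the noise is nondegenerate in the observation of each single controller}. No joint nondegeneracy is needed. The other assumptions are listed in Section 2:
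\begin{itemize}
\item $\V$ is a UMD space compactly embedded in $\H$;
\item $A$ is demicontinuous, coercive, of the usual growth and of class $(S_+)$;
\item $B$ is H\"older continuous and has an arbitrarily small amount of spatial regularity;
\item the costs are lower semicontinuous, and $g$ is convex and coercive.
\end{itemize}
The theorem covers degenerate and singular $p$-Laplace type equations with coefficients measurable in $(t,x)$, Dirichlet conditions and $L^2$ initial data. It also covers systems such as the two-dimensional Navier--Stokes equations.

The main step is Theorem \ref{thm:krylov}, a counterpart for variational solutions of the occupation estimate of Krylov (1980). It gives uniform absolute continuity of the occupation measures of $Y$ from the energy norms alone, whatever the form of the drift. As a second consequence, Theorem \ref{thm:borel} constructs martingale solutions when the \emph{flux} $a$ is only Borel in $u$.

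Irregular terms of order zero have been treated for linear leading operators and cylindrical noise by Gy\"ongy and Pardoux (1993), Da Prato et al.\ (2013) and Athreya et al.\ (2024). Those papers also prove uniqueness, which we do not. Bechtold and Wichmann (2022) obtain existence for the $p$-Laplace equation with a singular potential shifted along a path with a regular local time.

The proof has three steps.

First, we compare an increment of $X$ over a time $h$ with a conditionally Gaussian one. Fournier and Printems (2010) and Debussche and Romito (2014) obtain densities from such a comparison when the error is $O(h^{1/2+\varepsilon})$. The energy norms give no such gain. They do imply that the errors divided by $\sqrt h$ are \emph{square} summable over dyadic scales. This is a stochastic version of the hidden half derivative in time of parabolic equations, and we obtain it with the Hilbert transform, as in Kaplan (1966).

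Secondly, for each $(t,\lambda)$ separately, we absorb the error at one scale into the noise at the next. This is a coupling by change of measure, in the spirit of Arnaudon, Thalmaier and Wang (2006). Its cost is the sum of squares controlled in the first step.

Thirdly, minimizing sequences are compact in the energy space, so this cost is uniformly small at fine scales. The conditional law of $Y(t,\lambda)$ is then close to a Gaussian law in total variation. As in Fleming (1968), weak-$*$ convergence of the feedbacks now identifies the limit.

Section 2 contains the assumptions. Section 3 proves the estimates for the observations, and Section 4 the existence of optimal controls. Section 5 gives applications.

\section{Preliminaries}

Fix $\beta\in(1,\infty)$ and put $\beta'=\beta/(\beta-1)$. Stochastic bases satisfy the usual conditions. The following hypothesis is in force throughout.

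\begin{hypothesis}\label{hyp:V}
$\H$ is a separable Hilbert space, and $\V$ is a separable UMD space embedded densely and compactly in $\H$.
\end{hypothesis}

Closed subspaces of $W^{s,p}$, $1<p<\infty$, are UMD spaces. We use the UMD property only through reflexivity and the following theorem of Burkholder (Hyt\"onen et al., 2016, Chapter 5). The truncated Hilbert transforms
$$u\mapsto\int_{|s|>\eta}u(\cdot-s)\,\frac{\mathrm{d}s}{s}$$
are bounded on $L^\beta(\R;\V)$ uniformly in $\eta>0$, and they converge strongly as $\eta\to0$.

\begin{hypothesis}\label{hyp:A}
The map $A:[0,T]\times\V\to\V^*$ is Borel. There are $f_A\in L^1(0,T;\R_+)$, $c>0$ and $C,\alpha\ge0$ such that, for every $t$, the following hold.
\begin{itemize}
\item[(A.1)] (Demicontinuity). If $u_n\to u$ in $\V$, then $A(t,u_n)\rightharpoonup A(t,u)$ in $\V^*$.
\item[(A.2)] (Class $(S_+)$). If $u_n\rightharpoonup u$ in $\V$ and $\liminf_n\langle A(t,u_n),u_n-u\rangle\ge0$, then $u_n\to u$ in $\V$.
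\item[(A.3)] (Coercivity). $2\langle A(t,u),u\rangle\le f_A(t)(1+\|u\|_\H^2)-c\|u\|_\V^\beta$.
\item[(A.4)] (Growth). $\|A(t,u)\|_{\V^*}^{\beta'}\le(f_A(t)+C\|u\|_\V^\beta)(1+\|u\|_\H^\alpha)$.
\end{itemize}
\end{hypothesis}

\begin{remark}\label{rem:mono}
Local monotonicity is not assumed, and by itself it does not imply (A.2). It does when some dissipation is retained, that is, when
\begin{equation}\label{strongmono}
2\langle A(t,u)-A(t,w),u-w\rangle\le-c\|u-w\|_\V^q+[f_A(t)+\rho(u)+\eta(w)]\|u-w\|_\H^2
\end{equation}
for some $c,q>0$, with $\rho,\eta$ bounded on balls of $\V$. Indeed, take $u=u_n$ and $w=u$, and use the compact embedding. If $A$ is also hemicontinuous and satisfies (A.4), it is bounded and pseudo-monotone (R\"ockner, Shang and Zhang, 2024), so (A.1) holds too (Zeidler, 1990, Proposition 27.7).
\end{remark}

Fix Borel evaluation maps $(y,\lambda)\mapsto y(\lambda)$ on $\L^k\times\Lambda$ and $\L^m\times\Lambda$. Let $\sigma(t,u;\lambda)$ be the $k\times\infty$ matrix whose $i$-th column is the value at $\lambda$ of the image under $\Pi B(t,u)$ of the $i$-th basis vector of $\ell^2$. For such matrices, $|\sigma|$ is the Hilbert--Schmidt norm and $s(\sigma)=\min_{|z|=1}|\sigma^*z|$ is the least singular value.

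\begin{hypothesis}\label{hyp:B}
The map $B:[0,T]\times\H\to L_2$ satisfies $\|B(t,u)\|_{L_2}\le C(1+\|u\|_\H)$. There is $\kappa\in(0,1]$, and for every $R>0$ there is $C_R$, such that the following hold.
\begin{itemize}
\item[(B.1)] (H\"older continuity). If $\|u\|_\H,\|w\|_\H\le R$, then
$$\|B(t,u)-B(s,w)\|_{L_2}\le C_R(|t-s|+\|u-w\|_\H)^\kappa.$$
\item[(B.2)] (Spatial regularity). There are linear operators $S_j:\H\to\V$, $j\ge0$, independent of $R$ and of norm at most $C2^j$, such that for $u\in\V$ with $\|u\|_\H\le R$,
$$\|(I-S_j)B(t,u)\|_{L_2}^2\le C_R2^{-\kappa j}(1+\|u\|_\V^\beta).$$
\item[(B.3)] (Pointwise nondegeneracy). For every $(t,u)\in[0,T]\times\H$, we have $s(\sigma(t,u;\lambda))>0$ for $\mu$-a.e.\ $\lambda$.
\end{itemize}
\end{hypothesis}

\begin{hypothesis}\label{hyp:F}
The costs take values in $[0,\infty]$ and satisfy the following.
\begin{itemize}
\item[(F.1)] $f$ is Borel on $[0,T]\times\V$, each $f(t,\cdot)$ is lower semicontinuous for the norm of $\V$, and $f_T$ is lower semicontinuous for the norm of $\H$.
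\item[(F.2)] $g$ is convex and lower semicontinuous on $\L^m$, and $g(v)\ge c\|v\|_{\L^m}^2-C$ with $c>0$.
\end{itemize}
\end{hypothesis}

A constraint $v(\lambda)\in\Gamma$, with $\Gamma$ closed and convex, is imposed by setting $g=\infty$ where it fails. If $\Gamma$ is bounded, the lower bound in (F.2) is automatic.

We also fix a sub-$\sigma$-field $\mathcal G$ of the Borel sets of $[0,T]\times\Lambda\times\R^k$. The basic choice is the whole Borel $\sigma$-field. Smaller ones describe feedbacks that are independent of $t$, or of $\lambda$, or that use a quantized observation.

\begin{definition}
A \emph{martingale solution} of \eqref{state} consists of a stochastic basis with a cylindrical Wiener process $W$, a progressively measurable $\L^m$-valued process $v$ with $\E\int_0^T\|v\|_{\L^m}^2\d t<\infty$, and an adapted process $X$ with paths in $C([0,T];\H)\cap L^\beta(0,T;\V)$ that satisfies \eqref{state} in $\V^*$. If \eqref{feedback} holds $\P\otimes\mathrm{d}t\otimes\mu$-a.e.\ for a $\mathcal G$-measurable $\Phi$, we call $(\Phi,X)$ \emph{admissible}. The class of admissible pairs is denoted by $\mathcal U$.
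\end{definition}

We use It\^o's formula in the form given by Gy\"ongy and \v Si\v ska (2017). Suppose that $X,F,G$ are progressively measurable and
\begin{equation}\label{ito-process}
X(t)=x_0+\int_0^t(F+G)\d s+M(t),\qquad M(t)=\int_0^tB(s,X(s))\d W(s).
\end{equation}
Suppose also that $N_T<\infty$ a.s., where
$$N_t=\sup_{s\le t}\|X(s)\|_\H+\|X\|_{L^\beta(0,t;\V)}+\|F\|_{L^{\beta'}(0,t;\V^*)}+\|G\|_{L^2(0,t;\H)}.$$
Then $X$ has continuous paths in $\H$, and
\begin{equation}\label{energy}
\|X(t)\|_\H^2=\|x_0\|_\H^2+\int_0^t\big[2\langle F,X\rangle+2(G,X)+\|B(s,X)\|_{L_2}^2\big]\d s+2\int_0^t(X,\mathrm{d}M).
\end{equation}

\section{Regularity results for the observations}

The operator $A$ plays no role in this section. We assume Hypothesis \ref{hyp:B}, and always take $0<\delta\le1\wedge T$.

\begin{definition}
A process \eqref{ito-process} with $N_T<\infty$ a.s.\ is an \emph{energy process}. A family of energy processes, possibly on different bases, is \emph{bounded} if $\P(N_T\ge R)\to0$ as $R\to\infty$, uniformly over the family. It is \emph{compact} if, in addition, the laws of $X$ are tight on $L^\beta(0,T;\V)$ with the norm topology.
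\end{definition}

For an energy process we write $B_t=B(t,X(t))$, $Y=\Pi X$ and $\sigma(t,\lambda)=\sigma(t,X(t);\lambda)$. For $t\ge\delta$ we define the random Gaussian law
$$\gamma^\delta_{t,\lambda}=\mathcal N\big(Y(t-\delta,\lambda),\ \delta\,\sigma\sigma^*(t-\delta,\lambda)\big).$$
Let $\nu=\mathrm{d}t\otimes\mu\otimes\mathrm{d}y$ on $[0,T]\times\Lambda\times\R^k$.

\begin{theorem}\label{thm:krylov}
Assume Hypotheses \ref{hyp:V} and \ref{hyp:B}.
\begin{itemize}
\item[(i)] Given a bounded family and $\varepsilon>0$, there is $\eta>0$ such that, for every member and every Borel set $E$ with $\nu(E)\le\eta$,
$$\E\int_0^T\!\!\int_\Lambda\one_E(t,\lambda,Y(t,\lambda))\d\mu\d t\le\varepsilon.$$
In particular, for every energy process, $Y(t,\lambda)$ has a density for a.e.\ $(t,\lambda)$.
\item[(ii)] Given a compact family, there are numbers $\varepsilon(\delta)$, tending to $0$ as $\delta\to0$, such that every member satisfies
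$$\bigg|\E\int_\delta^T\!\!\int_\Lambda\Big[\varphi(t,\lambda,Y(t,\lambda))-\int\varphi(t,\lambda,y)\,\gamma^\delta_{t,\lambda}(\mathrm{d}y)\Big]\d\mu\d t\bigg|\le\varepsilon(\delta).$$
Here $\varphi(\omega,t,\lambda,y)$ is any jointly measurable function with $|\varphi|\le1$ that is $\mathcal F_{t-\delta}\otimes\mathcal B(\R^k)$-measurable for each $(t,\lambda)$.
\end{itemize}
\end{theorem}

We prove the theorem after four lemmas. For $R>\|x_0\|_\H$ we use the stopping time
$$\tau=T\wedge\inf\{t:N_t\ge R\}.$$
Since $N$ is continuous, $N_\tau\le R$. Also $\tau=T$ on $\{N_T<R\}$.

\begin{lemma}\label{lem:tight}
For a bounded family, the laws of $X$ are tight on $C([0,T];\V^*)$. Moreover, uniformly over the family,
\begin{equation}\label{nondeg}
\lim_{c\to0}\,(\P\otimes\mathrm{d}t\otimes\mu)\{s(\sigma(t,\lambda))\le c\}=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta=\min(1/\beta,1/4)$. Let $\mathcal K_r$ be the set of paths whose norms in $L^\infty(0,T;\H)$, $L^\beta(0,T;\V)$ and $C^\vartheta([0,T];\V^*)$ are at most $r$. Since $\H\subset\V^*$ is compact, $\mathcal K_r$ is compact in $C([0,T];\V^*)$. H\"older's inequality for the drift and Kolmogorov's criterion for $M(\cdot\wedge\tau)$ show that $\P(X\notin\mathcal K_r)\to0$ uniformly as $r\to\infty$.

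By Ehrling's inequality $\|u\|_\H\le\varepsilon\|u\|_\V+C_\varepsilon\|u\|_{\V^*}$, a sequence that converges in $C([0,T];\V^*)$ and is bounded in $L^\beta(0,T;\V)\cap L^\infty(0,T;\H)$ converges in $L^2(0,T;\H)$. By (B.1), the map $u\mapsto\sigma(t,u(t);\lambda)$ is therefore continuous on $\mathcal K_r$ for convergence in measure. Hence the functions
$$u\mapsto(\mathrm{d}t\otimes\mu)\{s(\sigma(t,u(t);\lambda))\le c\}$$
are upper semicontinuous on $\mathcal K_r$. They decrease to $0$ as $c\downarrow0$ by (B.3), and they do so uniformly by Dini's theorem. This gives \eqref{nondeg}.
\end{proof}

The next lemma is deterministic. For $u\in L^\beta(0,T;\V)$ and $F\in L^{\beta'}(0,T;\V^*)$, put
$$I(h)=\int_h^T\Big\langle\int_{t-h}^tF(r)\d r,\ u(t)-u(t-h)\Big\rangle\d t.$$
H\"older's inequality gives only $I(h)=O(h)$. Cancellation between scales gives more.

\begin{lemma}\label{lem:hilbert}
There are seminorms $\Theta_\delta\le C\|\cdot\|_{L^\beta(0,T;\V)}$, tending to $0$ uniformly on compact sets as $\delta\to0$, such that
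$$\Big|\int_\eta^\delta I(h)\,\frac{\mathrm{d}h}{h^2}\Big|\le\|F\|_{L^{\beta'}(0,T;\V^*)}\,\Theta_\delta(u),\qquad0<\eta<\delta.$$
\end{lemma}

\begin{proof}
Extend $u$ and $F$ by zero, and let $\bar I(h)$ be the same integral over $t\in\R$. By Fubini's theorem,
$$\bar I(h)=\int_0^T\Big\langle F(r),\int_0^h[u(r+s)-u(r-s)]\d s\Big\rangle\d r.$$
Consequently,
$$\int_\eta^\delta\bar I(h)\,\frac{\mathrm{d}h}{h^2}=\int_0^T\langle F,(\mathcal H_\eta-\mathcal H_\delta)u\rangle\d r,\qquad
\mathcal H_\eta u(r)=\int_0^\infty\frac{u(r+s)-u(r-s)}{s\vee\eta}\d s.$$
Up to sign, the part $s>\eta$ of $\mathcal H_\eta$ is a truncated Hilbert transform. The part $s\le\eta$ has norm at most $2$ and tends strongly to $0$. Thus the operators $\mathcal H_\eta$ are uniformly bounded on $L^\beta(\R;\V)$ and converge strongly.

The difference $\bar I(h)-I(h)$ comes from $t\in(0,h)$ and $t\in(T,T+h)$. By Hardy's inequality, the first range contributes at most
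$$\int_0^\delta\Big(\frac1t\int_0^t\|F\|_{\V^*}\d r\Big)\|u(t)\|_\V\d t\le\beta\|F\|_{L^{\beta'}(0,T;\V^*)}\|u\|_{L^\beta(0,\delta;\V)}.$$
The second range is symmetric. We may therefore take
$$\Theta_\delta(u)=\sup_{\eta<\delta}\|(\mathcal H_\eta-\mathcal H_\delta)u\|_{L^\beta(\R;\V)}+\beta\|u\|_{L^\beta(0,\delta;\V)}+\beta\|u\|_{L^\beta(T-\delta,T;\V)}.$$
These seminorms are uniformly bounded and tend to $0$ pointwise, hence uniformly on compact sets.
\end{proof}

Let $h_j=2^{-j}\delta$. The error of the one-step Gaussian approximation is
$$Z(t,h)=X(t)-X(t-h)-B_{t-h}\big(W(t)-W(t-h)\big).$$
Define
$$\mathcal E_\delta=\sum_{j\ge1}\frac1{h_j}\int_{h_j}^T\|Z(t,h_j)\|_\H^2\d t,\qquad
\mathcal V_\delta=\sum_{j\ge1}\int_{h_j}^T\|B_t-B_{t-h_j}\|_{L_2}\d t.$$

\begin{lemma}\label{lem:sum}
Uniformly over a bounded family, $\mathcal V_\delta\to0$ in probability as $\delta\to0$, and $\mathcal E_\delta$ is bounded in probability uniformly in $\delta$. Uniformly over a compact family, $\mathcal E_\delta\to0$ in probability.
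\end{lemma}

\begin{proof}
Fix $R$ and $h\le\delta$. Let $\Delta X$ and $\Delta M$ be the increments over $[t-h,t]$, and put
$$D=D(t,h)=\int_{t-h}^tF\d r,\qquad\bar G=\int_{t-h}^tG\d r.$$
Then $D=\Delta X-\Delta M-\bar G$ belongs to $\H$. Let $S=S_i$, where $2^i\le h^{-1/4}<2^{i+1}$. For a.e.\ $t$ we have $\Delta X\in\V$, and so
$$\|D\|_\H^2=\langle D,\Delta X-S\Delta M\rangle-(D,(I-S)\Delta M+\bar G).$$
Young's inequality gives
\begin{equation}\label{D}
\|D\|_\H^2\le2\langle D,\Delta X\rangle+r(t,h),\qquad
r(t,h)=2|\langle D,S\Delta M\rangle|+2\|(I-S)\Delta M\|_\H^2+2\|\bar G\|_\H^2.
\end{equation}

We integrate over $t\in(h,\tau)$, an empty interval if $\tau\le h$. There $M$ may be replaced by $M(\cdot\wedge\tau)$, whose integrand is bounded. On this interval the norm of $D$ in $L^{\beta'}(\V^*)$ and the norm of $\bar G$ in $L^2(\H)$ are at most $hR$. By the Burkholder--Davis--Gundy inequality and (B.2), the three terms of $r$ have expected integrals at most
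$$C_R\,h\,h^{-1/4}h^{1/2},\qquad C_R\,h^{1+\kappa/4},\qquad C_R\,h^2.$$
Therefore
\begin{equation}\label{r}
\E\int_h^\tau r(t,h)\d t\le C_Rh^{1+\kappa/4}.
\end{equation}

Since $\int_h^\tau|\langle D,\Delta X\rangle|\d t\le2hR^2$, it follows from \eqref{D} and $\Delta X=D+\Delta M+\bar G$ that $\E\int_h^\tau\|\Delta X\|_\H^2\d t\le C_Rh$. By (B.1) and Jensen's inequality,
\begin{equation}\label{Binc}
\E\int_h^\tau\|B_t-B_{t-h}\|_{L_2}^2\d t\le C_Rh^\kappa.
\end{equation}
Hence $\E[\one_{\{N_T<R\}}\mathcal V_\delta]\le C_R\delta^{\kappa/2}$, which proves the assertion about $\mathcal V_\delta$.

Next, $Z-D=\bar G+\int_{t-h}^t(B_r-B_{t-h})\d W(r)$. It\^o's isometry and \eqref{Binc}, used for all lags up to $h$, give
\begin{equation}\label{ZD}
\E\int_h^\tau\|Z-D\|_\H^2\d t\le C_Rh^{1+\kappa}.
\end{equation}

It remains to treat $\rho(h)=\int_h^T\|D(t,h)\|_\H^2\d t$. Apply Lemma \ref{lem:hilbert} to \eqref{D} and let $\eta\to0$. On $\{N_T<R\}$ we obtain
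\begin{equation}\label{rho}
\int_0^\delta\rho(h)\,\frac{\mathrm{d}h}{h^2}\le2R\,\Theta_\delta(X)+\int_0^\delta\int_h^\tau r(t,h)\d t\,\frac{\mathrm{d}h}{h^2}.
\end{equation}
Additivity of $D$ gives $\rho(h)\le2\rho(s)+2\rho(h-s)$ for $0<s<h$. Averaging over $s$ yields $\rho(h)\le4h^{-1}\int_0^h\rho(s)\d s$, and hence
$$\sum_{j\ge1}\frac{\rho(h_j)}{h_j}\le\frac{16}3\int_0^\delta\rho(s)\,\frac{\mathrm{d}s}{s^2}.$$
Together with \eqref{r}, \eqref{ZD} and \eqref{rho}, this shows that on $\{N_T<R\}$,
$$\mathcal E_\delta\le CR\,\Theta_\delta(X)+\zeta_\delta,\qquad\text{where }\zeta_\delta\ge0\text{ and }\E\zeta_\delta\le C_R\delta^{\kappa/4}.$$
Both assertions about $\mathcal E_\delta$ now follow from the properties of $\Theta_\delta$.
\end{proof}

The last lemma turns square summability into information about laws. Fix $t\ge\delta$ and put $t_j=t-h_j$, so that $t_0=t-\delta$ and $t_j-t_{j-1}=h_j$.

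\begin{lemma}\label{lem:gauss}
Let $Y_j\in\R^k$ and the Hilbert--Schmidt matrices $\sigma_j$ be $\mathcal F_{t_j}$-measurable, and suppose that a subsequence of $(Y_j)$ converges a.s.\ to $Y$. Put
$$e_j=Y_j-Y_{j-1}-\sigma_{j-1}\big(W(t_j)-W(t_{j-1})\big),\qquad\gamma=\mathcal N(Y_0,\delta\sigma_0\sigma_0^*).$$
For $a,c>0$ and $0<b\le c/2$, let
\begin{equation}\label{good}
\Omega_*=\Big\{s(\sigma_0)\ge c,\quad\sum_{j\ge1}|\sigma_j-\sigma_{j-1}|\le b,\quad\sum_{j\ge1}\frac{|e_j|^2}{h_j}\le a\Big\}.
\end{equation}
Then, for every $\mathcal F_{t_0}\otimes\mathcal B(\R^k)$-measurable $\varphi$ with $|\varphi|\le1$ and every Borel set $E\subset\R^k$,
\begin{align}
\Big|\E\varphi(Y)-\E\int\varphi\d\gamma\Big|&\le4\P(\Omega_*^c)+(e^{8a/c^2}-1)^{1/2}+C_kb/c,\label{tv}\\
\P(Y\in E)&\le\P(\Omega_*^c)+e^{4a/c^2}\big((\delta c^2)^{-k/2}|E|+C_kb/c\big)^{1/2}.\label{ac}
\end{align}
\end{lemma}

\begin{proof}
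\emph{Stopping.} Define $\Omega_j\in\mathcal F_{t_j}$ by \eqref{good} with both sums ending at $j$. Thus $\Omega_0=\{s(\sigma_0)\ge c\}$ and $\Omega_j\downarrow\Omega_*$. Set
$$e_0'=0,\qquad e_j'=\one_{\Omega_j}e_j,\qquad\sigma_j'=\sigma_0+\sum_{i=1}^j\one_{\Omega_i}(\sigma_i-\sigma_{i-1}).$$
The primed sequences satisfy the last two bounds in \eqref{good} everywhere, and $s(\sigma_j')\ge c/2$ on $\Omega_0$.

\emph{Change of measure.} On $\Omega_0\times(t_j,t_{j+1}]$ put
$$\theta=h_{j+1}^{-1}\,\sigma_j'^*(\sigma_j'\sigma_j'^*)^{-1}e_j',$$
and put $\theta=0$ elsewhere. This process is predictable, because $e_j'$ is known at time $t_j$. Moreover,
$$\int|\theta|^2\d r\le\sum_{j\ge1}\frac{4|e_j'|^2}{c^2h_{j+1}}\le\frac{8a}{c^2}.$$
Let $L=\exp(-\int\theta\d W-\frac12\int|\theta|^2\d r)$ and $\Q=L\P$. Then $\Q=\P$ on $\mathcal F_{t_0}$, the process $W'=W+\int_0^\cdot\theta\d r$ is a $\Q$-Wiener process, and
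\begin{equation}\label{density}
\E L^2\le e^{8a/c^2},\qquad\E_\Q L^{-2}=\E L^{-1}\le e^{8a/c^2}.
\end{equation}
Since $|\sigma_i'|\le|\sigma_0|+b$, the sums
$$Y_j'=Y_0+\sum_{i<j}\sigma_i'\big(W'(t_{i+1})-W'(t_i)\big)$$
converge a.s.\ to a limit $Y'$. On $\Omega_*$ we have $Y_j'=Y_j-e_j$ for $j\ge1$, and $e_j\to0$. Hence $Y'=Y$ a.s.\ on $\Omega_*$.

\emph{Comparison with $\gamma$.} For any mean $y$ and any $h>0$,
\begin{equation}\label{cov}
\|\mathcal N(y,h\sigma\sigma^*)-\mathcal N(y,h\tilde\sigma\tilde\sigma^*)\|_{\mathrm{TV}}\le C_k|\sigma-\tilde\sigma|/s(\sigma).
\end{equation}
Indeed, let $q=|\sigma-\tilde\sigma|/s(\sigma)$. After the first covariance is normalized to the identity, the second differs from it by at most $2q+q^2$ in operator norm.

Let $\gamma_j=\mathcal N(Y_j',h_j\sigma_j'\sigma_j'^*)$, so that $\gamma_0=\gamma$. Since $h_j=2h_{j+1}$,
$$\E_\Q\big[\mathcal N(Y_{j+1}',h_{j+1}\sigma_j'\sigma_j'^*)\,\big|\,\mathcal F_{t_j}\big]=\gamma_j.$$
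Apply \eqref{cov} at each step and telescope. This gives, for all $j$,
$$\Big|\E_\Q\Big[\one_{\Omega_0}\int\varphi\d\gamma_j\Big]-\E\Big[\one_{\Omega_0}\int\varphi\d\gamma\Big]\Big|\le C_kb/c.$$
If $\varphi$ is continuous in $y$, letting $j\to\infty$ yields
\begin{equation}\label{underQ}
\Big|\E_\Q[\one_{\Omega_0}\varphi(Y')]-\E\Big[\one_{\Omega_0}\int\varphi\d\gamma\Big]\Big|\le C_kb/c.
\end{equation}
Both terms are integrals of $\varphi$ against finite measures on $\mathcal F_{t_0}\otimes\mathcal B(\R^k)$. Approximation in $L^1$ of the sum of these measures extends \eqref{underQ} to all measurable $\varphi$ with $|\varphi|\le1$.

To obtain \eqref{tv}, insert $\one_{\Omega_0}$ in both terms and replace $Y$ by $Y'$, at a total cost of at most $4\P(\Omega_*^c)$. Then replace $\P$ by $\Q$ in the first term, at a cost of at most $\E|L-1|\le(\E L^2-1)^{1/2}$.

To obtain \eqref{ac}, write
$$\P(Y\in E)\le\P(\Omega_*^c)+(\E_\Q L^{-2})^{1/2}\,\Q(\Omega_0\cap\{Y'\in E\})^{1/2}.$$
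Now use \eqref{density}, \eqref{underQ} and the bound $(\delta c^2)^{-k/2}$ for the density of $\gamma$ on $\Omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:krylov}]
Fix $t\ge\delta$. Since $X$ is continuous in $\H$, a subsequence of $Y(t_j,\lambda)$ converges to $Y(t,\lambda)$ for a.e.\ $(\omega,\lambda)$. For a.e.\ $\lambda$ we can therefore apply Lemma \ref{lem:gauss} with
$$Y_j=Y(t_j,\lambda),\qquad\sigma_j=\sigma(t_j,\lambda),\qquad e_j=(\Pi Z(t_j,h_j))(\lambda).$$
Because $\Pi$ is bounded and $\mu$ is finite,
$$\int_\delta^T\!\!\int_\Lambda\sum_j\frac{|e_j|^2}{h_j}\d\mu\d t\le C\mathcal E_\delta,\qquad
\int_\delta^T\!\!\int_\Lambda\sum_j|\sigma_j-\sigma_{j-1}|\d\mu\d t\le C\mathcal V_\delta.$$
Let $\pi=\int_\delta^T\int_\Lambda\P(\Omega_*^c)\d\mu\d t$. Chebyshev's inequality in $(t,\lambda)$ gives
\begin{equation}\label{bad}
\pi\le(\P\otimes\mathrm{d}t\otimes\mu)\{s(\sigma)\le c\}+C\,\E\Big[1\wedge\frac{\mathcal E_\delta}a\Big]+C\,\E\Big[1\wedge\frac{\mathcal V_\delta}b\Big].
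\end{equation}
In both parts we first use \eqref{nondeg} to choose $c$ so that the first term is uniformly small.

(i) By \eqref{ac} and the Cauchy--Schwarz inequality, the expectation in (i) is at most
$$\delta\mu(\Lambda)+\pi+Ce^{4a/c^2}\big((\delta c^2)^{-k/2}\nu(E)+b/c\big)^{1/2}.$$
By Lemma \ref{lem:sum}, choose $a$ so large that the second term of \eqref{bad} is small for all $\delta$. Next choose $b$ so that $e^{8a/c^2}b/c$ is small. Then choose $\delta$ so that $\delta\mu(\Lambda)$ and the third term of \eqref{bad} are small, and finally choose $\eta$. The statement on densities follows by disintegration.

(ii) By \eqref{tv}, the left side in (ii) is at most
$$4\pi+C(e^{8a/c^2}-1)^{1/2}+Cb/c.$$
Choose $a$ and $b$ small. By Lemma \ref{lem:sum}, the last two terms of \eqref{bad} then tend to $0$ uniformly as $\delta\to0$.
\end{proof}

\section{Existence of optimal controls}

We first take limits of solutions without using the form of their controls. This part follows the compactness method of R\"ockner, Shang and Zhang (2024), carried out pathwise because the controls have only second moments.

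Fix an orthonormal basis $(\epsilon_i)$ of $\L^m$. We encode a triple $(X,v,W)$ by
$$\Xi=\Big(X,\ \Big(\int_0^\cdot(v,\epsilon_i)_{\L^m}\d s\Big)_i,\ W\Big),$$
which takes values in the Polish space $C([0,T];\V^*\times\R^\N\times\R^\N)$. For use in Section 5, the operator may depend on $n$ in the next lemma.

\begin{lemma}\label{lem:limit}
Assume Hypothesis \ref{hyp:B}. Let $A_n$ be Borel operators satisfying (A.3) and (A.4) with common constants and a common $f_A$. Let $(X_n,v_n,W_n)$ be martingale solutions of \eqref{state} for $A_n$, with
$$\sup_n\E\int_0^T\|v_n\|_{\L^m}^2\d t<\infty,$$
and put $F_n=A_n(\cdot,X_n)$. Along a subsequence there are copies of these solutions on one probability space, each with its own filtration, and an energy process $X$ with drift $F+Kv$ and noise $W$, such that almost surely:
\begin{itemize}
\item[(i)] the norms $N_T$ of the $X_n$ are bounded in $n$, and $\Xi_n\to\Xi$;
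\item[(ii)] $X_n\to X$ in $L^2(0,T;\H)$, $X_n\rightharpoonup X$ in $L^\beta(0,T;\V)$, $v_n\rightharpoonup v$ in $L^2(0,T;\L^m)$, and $F_n\rightharpoonup F$ in $L^{\beta'}(0,T;\V^*)$;
\item[(iii)] the stochastic integrals in \eqref{ito-process} and \eqref{energy} converge uniformly in $t$;
\item[(iv)] $\liminf_n\int_0^T\langle F_n,X_n\rangle\d t\ge\int_0^T\langle F,X\rangle\d t$.
\end{itemize}
The filtration of the limit is the usual augmentation of the one generated by $\Xi$, and $\E\int_0^T\|v\|_{\L^m}^2\d t<\infty$.
\end{lemma}

\begin{proof}
Formula \eqref{energy}, (A.3), and the Burkholder--Davis--Gundy and Gronwall inequalities give, after localization,
$$\E\Big[\sup_t\|X_n\|_\H^2+\int_0^T\|X_n\|_\V^\beta\d t\Big]\le C\Big(1+\E\int_0^T\|v_n\|_{\L^m}^2\d t\Big).$$
By (A.4), the family is bounded. By Lemma \ref{lem:tight}, the laws of $\Xi_n$ are tight, and so are those of the real variables $N_T+\|v_n\|_{L^2(0,T;\L^m)}$. Skorokhod's theorem, applied to both together, gives copies and a limit $\Xi$ for which (i) holds and $(v_n)$ is a.s.\ bounded. The copies solve their equations for the filtrations generated by $\Xi_n$, since this is a property of the law.

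The first three convergences in (ii) follow from the bounds and Ehrling's inequality. Fatou's lemma gives the moment bound on $v$. The increments of $W_n$ are independent of the past of $\Xi_n$. This passes to the limit, so $W$ is a Wiener process for the filtration of $\Xi$.

By (B.1), the integrands $B(\cdot,X_n)$ and $B(\cdot,X_n)^*X_n$ converge a.s.\ in $L^2(0,T;L_2)$ and $L^2(0,T;\ell^2)$, respectively. Their stochastic integrals then converge uniformly in probability (compare Debussche, Glatt-Holtz and Temam, 2011, Lemma 2.1). To see this, keep finitely many components of $W_n$, and on each interval of a fine grid replace the integrand by its average over the preceding interval. The resulting finite sums converge a.s. The errors are uniformly small in probability by Lenglart's inequality, because these approximations converge uniformly on compact sets of integrands. A further subsequence gives (iii).

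By the equation, $\int_0^tF_n\d s$ converges weakly in $\V^*$ for every $t$. Since $(F_n)$ is bounded, it has a weak limit $F$, and \eqref{ito-process} holds with $G=Kv$. The processes $F$ and $v$ are derivatives of adapted processes, so they have predictable versions. Thus $X$ is an energy process.

Finally, compare \eqref{energy} for $X_n$ and for $X$ at $t=T$. The terms containing $Kv_n$ or $B$ converge, and $\|X(T)\|_\H\le\liminf_n\|X_n(T)\|_\H$. This gives (iv).
\end{proof}

\begin{theorem}\label{thm:strong}
In Lemma \ref{lem:limit}, let $A_n=A$ satisfy Hypothesis \ref{hyp:A}. Then $F=A(\cdot,X)$, and almost surely
$$X_n\to X\quad\text{in }L^\beta(0,T;\V)\cap C([0,T];\H).$$
\end{theorem}

\begin{proof}
We argue for a fixed $\omega$, by a method going back to Hirano (1989). Put
$$q_n(t)=-\langle F_n(t),X_n(t)-X(t)\rangle.$$
By (ii) and (iv), $\limsup_n\int_0^Tq_n\d t\le0$. The $X_n$ are uniformly bounded in $\H$, so (A.3), (A.4) and Young's inequality give
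\begin{equation}\label{qn}
q_n(t)\ge c'\|X_n(t)\|_\V^\beta-w(t)
\end{equation}
with $c'>0$ and $w\in L^1(0,T;\R_+)$ independent of $n$.

Fix $t$ outside a null set, and consider a subsequence along which $\limsup q_n(t)\le0$. By \eqref{qn}, $X_n(t)$ is bounded in $\V$ along it, hence converges weakly to $X(t)$. By (A.2) it converges strongly, and then $q_n(t)\to0$ by (A.4). It follows that $\liminf_nq_n(t)\ge0$ for the whole sequence.

Since $q_n^-\le w$, dominated convergence gives $q_n^-\to0$ in $L^1$. Therefore $q_n\to0$ in $L^1$. Every subsequence now has a further subsequence along which $q_n\to0$ a.e., and hence $X_n(t)\to X(t)$ in $\V$ for a.e.\ $t$. By \eqref{qn} and Vitali's theorem, $X_n\to X$ in $L^\beta(0,T;\V)$. Condition (A.1) identifies $F=A(\cdot,X)$.

All terms on the right of \eqref{energy} now converge uniformly in $t$. If $t_n\to t$, then $X_n(t_n)\rightharpoonup X(t)$ in $\H$ and the norms converge. This proves convergence in $C([0,T];\H)$.
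\end{proof}

We next show that the limiting control uses no more information than the approximating ones.

\begin{theorem}\label{thm:closed}
In Theorem \ref{thm:strong}, suppose that each $v_n$ is given by a $\mathcal G$-measurable feedback $\Phi_n$. Then there is a $\mathcal G$-measurable $\Phi$ such that $v(t,\lambda)=\Phi(t,\lambda,Y(t,\lambda))$ almost everywhere.
\end{theorem}

\begin{proof}
Write $[\![\xi]\!]=\E\int_0^T\int_\Lambda\xi\d\mu\d t$, and let $Y_n=\Pi X_n$. We abbreviate $\phi(t,\lambda,Y(t,\lambda))$ to $\phi(Y)$.

Fix $R>0$ and set $\phi_n=\Phi_n\one_{\{|\Phi_n|\le R\}}$. The bound on the second moments gives
\begin{equation}\label{trunc}
[\![\,|v_n-\phi_n(Y_n)|\,]\!]\le C/R.
\end{equation}
Along a subsequence, $\phi_n$ converges weakly-$*$ in $L^\infty(\nu)$ to some $\phi^R$. By Mazur's lemma, in $L^2$ of a finite measure equivalent to $\nu$, convex combinations of the $\phi_n$ converge to $\phi^R$ almost everywhere. So we may choose $\phi^R$ to be $\mathcal G$-measurable and bounded by $R$.

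Consider test fields
$$\xi_n=\psi(\Xi_n(\cdot\wedge s))\one_{(s,s']}(t)\one_{\Lambda'}(\lambda),\qquad
\xi=\psi(\Xi(\cdot\wedge s))\one_{(s,s']}(t)\one_{\Lambda'}(\lambda),$$
where $\Lambda'\subset\Lambda$ is Borel and $\psi$ is continuous with values in the unit ball of $\R^m$. We claim that
\begin{equation}\label{claim}
[\![\xi_n\cdot\phi_n(Y_n)]\!]\to[\![\xi\cdot\phi^R(Y)]\!].
\end{equation}

By Theorem \ref{thm:strong}, the processes $X_n$ together with $X$ form a compact family. Let $p_n(\omega,t,\lambda,y)$ and $p(\omega,t,\lambda,y)$ be the densities of their Gaussian laws $\gamma^\delta_{t,\lambda}$. For $t>s+\delta$, the test fields are measurable at time $t-\delta$. Theorem \ref{thm:krylov}(ii) therefore gives
\begin{equation}\label{replace}
\Big|[\![\xi_n\cdot\phi_n(Y_n)]\!]-\int_{\{t>s+\delta\}}\E[\xi_np_n]\cdot\phi_n\d\nu\Big|\le R\big(\varepsilon(\delta)+\delta\mu(\Lambda)\big),
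\end{equation}
and the same bound holds for $(\xi,\phi^R,Y,p)$.

For fixed $\delta$, the means and covariances of $p_n$ converge in $\P\otimes\mathrm{d}t\otimes\mu$-measure to those of $p$. The limiting covariance is invertible almost everywhere by (B.3). Hence $p_n\to p$ in $L^1(\P\otimes\nu)$ on $\{t>\delta\}$. Since $\xi_n\to\xi$ boundedly, $\E[\xi_np_n]\to\E[\xi p]$ in $L^1(\nu)$ on that set. The integral in \eqref{replace} thus converges, by the weak-$*$ convergence of $\phi_n$. Letting $\delta\to0$ proves \eqref{claim}.

We also have $[\![\xi_n\cdot v_n]\!]\to[\![\xi\cdot v]\!]$, by the a.s.\ weak convergence of $v_n$ and the bound on its second moment. Both limits extend to finite sums of test fields with disjoint rectangles $(s,s']\times\Lambda'$. Such sums have modulus at most $1$, so \eqref{trunc} gives
$$\big|[\![\xi\cdot(v-\phi^R(Y))]\!]\big|\le C/R.$$
These sums are dense, for convergence in measure, among all predictable fields of modulus at most $1$. The field $v-\phi^R(Y)$ is itself predictable. Consequently,
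$$[\![\,|v-\phi^R(Y)|\,]\!]\le C/R.$$
Taking $R=2^l$, we get $\phi^{2^l}(Y)\to v$ almost everywhere. Define $\Phi=\lim_l\phi^{2^l}$ where this limit exists in $\R^m$, and $\Phi=0$ elsewhere.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:V}, \ref{hyp:A}, \ref{hyp:B} and \ref{hyp:F}. Let $x_0\in\H$, and suppose that some admissible pair has finite cost. Then there are a $\mathcal G$-measurable feedback $\Phi^*$ and a martingale solution $X^*$ of its closed-loop equation such that
$$J(\Phi^*,X^*)=\inf_{(\Phi,X)\in\mathcal U}J(\Phi,X).$$
More generally, every sequence $(\Phi_n,X_n)$ in $\mathcal U$ with bounded costs has a subsequence whose states converge in law on $L^\beta(0,T;\V)\cap C([0,T];\H)$ to the state of an admissible pair $(\Phi,X)$. Along this subsequence, $J(\Phi,X)\le\liminf_nJ(\Phi_n,X_n)$.
\end{theorem}

\begin{proof}
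By (F.2), bounded costs imply bounded second moments of the controls. Lemma \ref{lem:limit} and Theorems \ref{thm:strong} and \ref{thm:closed} provide the subsequence and the admissible limit.

By (F.1) and Fatou's lemma, $u\mapsto\int_0^Tf(t,u(t))\d t+f_T(u(T))$ is lower semicontinuous on $L^\beta(0,T;\V)\cap C([0,T];\H)$. By (F.2), $v\mapsto\int_0^Tg(v(t))\d t$ is convex and lower semicontinuous on $L^2(0,T;\L^m)$, hence weakly lower semicontinuous. Fatou's lemma in $\omega$ gives the inequality for $J$. Applying this to a minimizing sequence proves the first assertion.
\end{proof}

\begin{remark}
The theorem applies in particular to any sequence of Lipschitz pointwise feedbacks with bounded costs, however fast the Lipschitz constants grow. We do not prove uniqueness for the closed-loop equation of a Borel feedback. Nor do we prove that the minimum over $\mathcal U$ equals the infimum over Lipschitz feedbacks.
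\end{remark}

\begin{remark}\label{rem:counter}
Condition (B.3) cannot be omitted. Let $\V=\H=\R^2$, let $\Lambda$ be one point, and consider
$$\mathrm{d}X_1=\mathrm{d}W^1,\qquad\mathrm{d}X_2=[\sin X_1+\Phi(t,X_2)]\d t,\qquad X(0)=0,$$
with $|\Phi|\le1$ and $J=\E\int_0^TX_2^2\d t$. All the other hypotheses hold. The feedback $\Phi(y)=-\max(-1,\min(1,ny))$ keeps $|X_2|\le1/n$, so the infimum is $0$. If it were attained, then $X_2=0$, and the deterministic function $\Phi(t,0)$ would equal $-\sin W^1(t)$ almost everywhere. This is impossible.
\end{remark}

\section{Applications}

In the first two subsections, $\O\subset\R^d$ is a bounded Lipschitz domain and
$$\max\Big(1,\frac{2d}{d+2}\Big)<p<\infty,\qquad\V=W_0^{1,p}(\O),\qquad\H=L^2(\O),\qquad\beta=p.$$
Then Hypothesis \ref{hyp:V} holds, and $\V$ embeds compactly in $L^q(\O)$ for $q=p(d+2)/d>2$. The noise coefficient is $B(u)=\sigma(\cdot,u(\cdot))$, where $\sigma:\O\times\R\to\ell^2$ satisfies
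\begin{equation}\label{sigma}
|\sigma(x,r)-\sigma(x',r')|\le C\big(|r-r'|+(1+|r|)|x-x'|\big).
\end{equation}
Let $\Lambda\subset\O$ be a Borel set with Lebesgue measure, let $\Pi$ be restriction to $\Lambda$, and let $K$ be extension by zero.

\begin{lemma}\label{lem:noise}
If \eqref{sigma} holds and $\sigma(x,r)\ne0$ for all $x\in\Lambda$ and $r\in\R$, then Hypothesis \ref{hyp:B} holds.
\end{lemma}

\begin{proof}
Only (B.2) needs an argument. Let $S^\varrho$ multiply by the indicator of $\{\operatorname{dist}(x,\partial\O)>2\varrho\}$ and then mollify at scale $\varrho$. Its norm from $\H$ to $\V$ is at most $C\varrho^{-1-d/2}$.

The $\ell^2$-valued function $y=\sigma(\cdot,u)$ has norm at most $C(1+\|u\|_\V)$ in $W^{1,p}$ and in $L^q$. A boundary strip of width $4\varrho$ has measure $O(\varrho)$, so
$$\|y-S^\varrho y\|_{L^1}\le C\varrho\|\nabla y\|_{L^1}+C\varrho^{1/2}\|y\|_{L^2}.$$
Interpolation with $L^q$ gives $\|y-S^\varrho y\|_{L^2}\le C\varrho^\vartheta(1+\|u\|_\V)$ for some $\vartheta>0$. The same norm is also at most $C(1+\|u\|_\H)$. Multiply the two bounds and take $\varrho=2^{-2j/(d+2)}$.
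\end{proof}

The choice $\sigma=(1,0,0,\dots)$, a single Brownian motion constant in space, is allowed.

\subsection{Quasilinear equations with pointwise feedback}

Let $a(t,x,r,z)\in\R^d$ and $a_0(t,x,r,z)\in\R$ be Borel, and continuous in $(r,z)$. Assume:
\begin{itemize}
\item[(H1)] $|a|+|a_0|\le C(1+|r|^{q/p'}+|z|^{p-1})$;
\item[(H2)] $a\cdot z+a_0r\ge c|z|^p-C(1+r^2)$ with $c>0$;
\item[(H3)] $(a(t,x,r,z)-a(t,x,r,z'))\cdot(z-z')>0$ for $z\ne z'$.
\end{itemize}

\begin{theorem}
Assume (H1)--(H3), Hypothesis \ref{hyp:F} and the conditions of Lemma \ref{lem:noise}. Consider \eqref{model} with zero Dirichlet conditions, an initial value in $L^2(\O)$, and a feedback acting on $\Lambda$. If some admissible pair has finite cost, then an optimal pair exists among all Borel feedbacks $\Phi(t,x,r)$ and their martingale solutions. The same statement holds within each of the classes $\Phi(t,r)$, $\Phi(x,r)$ and $\Phi(r)$.
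\end{theorem}

\begin{proof}
We check Hypothesis \ref{hyp:A} for $A(t,u)=\dv a(t,\cdot,u,\nabla u)-a_0(t,\cdot,u,\nabla u)$. Condition (A.1) follows from (H1) and the continuity of Nemytskii operators, and (A.3) follows from (H2). Condition (A.4) follows from (H1) and the Gagliardo--Nirenberg inequality $\|u\|_{L^q}^q\le C\|u\|_\V^p\|u\|_\H^{2p/d}$.

Condition (A.2) is the classical argument of Leray--Lions and Browder. Let $u_n$ be as in (A.2), so that $u_n\to u$ in $L^q$. We suppress $(t,x)$. By (H1), $\int a_0(u_n,\nabla u_n)(u_n-u)\d x\to0$, and $a(u_n,\nabla u)$ converges in $L^{p'}$. Hence the nonnegative functions
$$d_n=(a(u_n,\nabla u_n)-a(u_n,\nabla u))\cdot\nabla(u_n-u)$$
tend to $0$ in $L^1$. By (H1), (H2) and Young's inequality,
$$d_n\ge\tfrac c2|\nabla u_n|^p-C(1+|u_n|^q+|\nabla u|^p).$$
Along any subsequence on which $d_n\to0$ and $u_n\to u$ a.e., the gradients are therefore bounded at almost every point. By (H3), their only limit point is $\nabla u$. Vitali's theorem gives $u_n\to u$ in $\V$.

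Now apply Theorem \ref{thm:main} with the appropriate $\mathcal G$.
\end{proof}

\subsection{Fluxes that are measurable in the unknown}

Theorem \ref{thm:krylov}(i) uses only bounds on the drift in $\V^*$. It therefore also gives closed-loop solutions when a discontinuous feedback switches the conductivity or the convection.

\begin{theorem}\label{thm:borel}
Let $\sigma$ satisfy \eqref{sigma} and vanish nowhere on $\O\times\R$. Let $b(t,x,r)$ be bounded and Borel. Let $a(t,x,r,z)$ be Borel, continuous and monotone in $z$, and satisfy
$$|a|\le C(1+|z|^{p-1}),\qquad a\cdot z\ge c|z|^p-C$$
with $c>0$. Then, for every initial value in $L^2(\O)$, the Dirichlet problem
$$\mathrm{d}u=[\dv a(t,x,u,\nabla u)+b(t,x,u)]\d t+\sum_i\sigma_i(x,u)\d W^i$$
has a martingale solution. No continuity of $a$ or $b$ in $(t,x,r)$ is required.
\end{theorem}

\begin{proof}
Let $a_n,b_n$ be mollifications of $a,b$ in $r$ with a nonnegative kernel. They satisfy the same bounds, and $a_n$ is monotone in $z$ and continuous in $(r,z)$. The corresponding operator is hemicontinuous and pseudo-monotone (Roub\'\i\v cek, 2013, Section 2.4), and it satisfies (A.3) and (A.4). For such operators, a compact embedding, and a continuous $B$ of linear growth on $\H$, martingale solutions exist by R\"ockner, Shang and Zhang (2024, Corollary 2.7). Call them $u_n$.

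Apply Lemma \ref{lem:limit} with $\Lambda=\O$, $F_n=\dv a_n(u_n,\nabla u_n)$ and $v_n=b_n(u_n)$. Let $u,F,v$ be the limits. The processes $u_n$ together with $u$ form a bounded family.

Let $\phi(t,x,r)$ be a bounded Borel map into a separable Banach space, and let $\phi_n$ be its mollifications in $r$. Then $\phi_n\to\phi$ almost everywhere. Write
$$\phi_n(u_n)-\phi(u)=(\phi_n-\phi_l)(u_n)+\big(\phi_l(u_n)-\phi_l(u)\big)+(\phi_l-\phi)(u).$$
For fixed $l$, the middle term tends to $0$ in $\P\otimes\mathrm{d}t\otimes\mathrm{d}x$-measure. The sets where $|u_n|$ or $|u|$ exceeds $R$ have uniformly small measure when $R$ is large. On $\{|r|\le R\}$, the sets where $\|\phi_n-\phi_l\|$ or $\|\phi_l-\phi\|$ exceeds a given $\varepsilon$ have small Lebesgue measure when $n$ and $l$ are large. By Theorem \ref{thm:krylov}(i), the first and third terms are then small in measure. Thus $\phi_n(u_n)\to\phi(u)$ in measure.

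Taking $\phi=b$ gives $v=b(u)$. Next take $\phi=a(t,x,r,\cdot)$, viewed as a continuous function on a closed ball of $\R^d$. Along a diagonal subsequence, $a_n(t,x,u_n,\cdot)\to a(t,x,u,\cdot)$ locally uniformly for a.e.\ $(\omega,t,x)$. By dominated convergence, for a.e.\ $\omega$ and every $w\in L^p(0,T;\V)$,
$$a_n(u_n,\nabla w)\to a(u,\nabla w)\quad\text{in }L^{p'}((0,T)\times\O).$$
Monotonicity gives $\int_0^T\langle F_n-\dv a_n(u_n,\nabla w),u_n-w\rangle\d t\le0$. By Lemma \ref{lem:limit}(ii) and (iv),
$$\int_0^T\langle F-\dv a(u,\nabla w),u-w\rangle\d t\le0.$$
Take $w=u\pm\varepsilon w'$ with $w'$ arbitrary, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $F=\dv a(u,\nabla u)$.
\end{proof}

The conclusion fails without noise. Take $p=2$, $a(z)=z$, $b(r)=\one_{\{r\le0\}}-\one_{\{r>0\}}$ and initial value $0$. Since $rb(r)\le0$, the energy identity forces $u=0$, which is not a solution.

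\subsection{Two-dimensional Navier--Stokes equations}

Let $\O\subset\R^2$ be a bounded smooth domain, and let $\V$ and $\H$ be the usual spaces of divergence-free fields for the no-slip problem. The Navier--Stokes operator is continuous from $\V$ to $\V^*$. By Ladyzhenskaya's inequality, it satisfies (A.3), (A.4) and \eqref{strongmono} with $\beta=\alpha=q=2$, $\rho=0$ and $\eta(w)=C\|w\|_\V^2$, at every positive viscosity.

Let $\Pi$ be restriction to a Borel set $\Lambda\subset\O$, and let $K$ be extension by zero followed by the Leray projection. Take the noise
$$\sum_{i=1}^nb_i(u)\,\varphi_i\d W^i.$$
Here the functions $b_i:\H\to\R$ are bounded, H\"older continuous and nowhere zero. The fields $\varphi_i$ belong to $\V$, and the vectors $\varphi_i(x)$ span $\R^2$ for a.e.\ $x\in\Lambda$. Hypothesis \ref{hyp:B} holds, with every $S_j$ equal to the orthogonal projection in $\H$ onto the span of the $\varphi_i$.

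Under Hypothesis \ref{hyp:F}, and provided some admissible pair has finite cost, Theorem \ref{thm:main} gives an optimal pair among all Borel feedbacks of the local velocity $u(t,x)$. If $\Lambda$ is compactly contained in $\O$, two Brownian motions suffice: take $\varphi_i=\nabla^\perp(\chi x_i)$, $i=1,2$, where $\chi\in C_c^\infty(\O)$ equals $1$ near $\Lambda$.

\end{document}
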